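\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Minimax monotone regression by Gaussian process projection]{Minimax Bayesian Monotone Regression using Projections of Gaussian Processes with Large Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotone curves and surfaces in dose-response and risk studies can have thresholds and steep transitions, which stationary Gaussian processes model poorly. Lin and Dunson used the monotone projection of a Gaussian process as a prior, and showed that for curves it inherits the contraction rate of the unconstrained process. We show that projection can improve the rate by a power of the sample size. For a Mat\'ern process with a heavy-tailed amplitude, the posterior contracts in Hellinger distance at every bounded monotone function of $p$ variables, continuous or not. The rate is the minimax rate $n^{-1/(2p)}$ when $p\ge3$, and is minimax up to a logarithmic factor when $p\le 2$. A second hyperprior keeps these rates and adapts to every H\"older smoothness with no logarithmic loss. We also find the exact worst-case exponent of the original squared exponential prior, which is $1/4$ over monotone curves, against the optimal $1/3$.
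\end{abstract}

\maketitle

\section{Introduction}

It is often known that a response increases with each of several exposures, while little is known about its smoothness. A prior for such a surface should make use of monotonicity alone, and also of smoothness when it is present. Lin \& Dunson (2013) introduced the projective Gaussian process prior, the law of the least squares projection of a Gaussian sample path onto the monotone functions. Their main rate result (Theorem 3.3 and Corollary 3.4 of the arXiv version) transfers the rate of the unconstrained process to its projection. For a monotone curve in $C^\alpha[0,1]$ and a rescaled squared exponential process it gives
\begin{equation}\label{eq-LD}
n^{-\alpha/(2\alpha+1)}(\log n)^{(4\alpha+1)/(4\alpha+2)}.
\end{equation}
This degenerates as $\alpha\to0$ and does not cover a curve with a jump.

Frequentist theory shows that no smoothness is needed. The minimax $L_2$ rate over bounded monotone functions on $[0,1]^p$ is $n^{-1/3}$ for $p=1$, is $n^{-1/4}$ up to logarithms for $p=2$, and is $n^{-1/(2p)}$ for $p\ge3$. See Zhang (2002), Chatterjee et al.\ (2018), Han et al.\ (2019) and Deng \& Zhang (2020).

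On the Bayesian side, Chakraborty \& Ghosal (2021) project the posterior of a random step function. For curves they obtain $n^{-1/3}$ in $L_1$, and $(\log n/n)^{1/3}$ in the empirical $L_2$ norm of a fixed design. Wang \& Ghosal (2023) obtain the optimal $L_1$ rate for surfaces. They point out that in $L_2$ their method gives only $n^{-1/(2p+2)}$, and that the univariate remedy of free knots does not seem to extend. Kim \& Mak (2026) obtain $(\log n/n)^{1/3}$ with spike-and-slab priors, for H\"older monotone curves and for transformed additive surfaces. Entropy rates can be attained in principle by priors on finite nets (Ghosal et al., 2000). Apart from such constructions, we know of no prior shown to attain the $L_2$ minimax exponent over monotone surfaces. Gaussian processes look like poor candidates, since Gaussian priors are suboptimal for spatially inhomogeneous functions (Agapiou \& Wang, 2024).

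This paper has three results on contraction. (1) The projection of a fixed Mat\'ern process with, for example, a half-Cauchy amplitude attains
\begin{equation}\label{eq-rate}
\epsilon_n=\begin{cases}
n^{-1/3}(\log n)^{1/3},& p=1,\\
n^{-1/4}(\log n)^{3/4},& p=2,\\
n^{-1/(2p)},& p\ge3,
\end{cases}
\end{equation}
at all bounded monotone functions. (2) With another hyperprior it attains both \eqref{eq-rate} and $n^{-\alpha/(2\alpha+p)}$ for every $\alpha>0$, which improves \eqref{eq-LD} for every $\alpha$. (3) The squared exponential prior of Lin \& Dunson does better than \eqref{eq-LD} when $\alpha<1$, but is still polynomially suboptimal, so a change of prior is necessary.

\section{Projections of Gaussian processes with large amplitude}

Let $\X=[0,1]^p$. Write $\M$ for the bounded functions on $\X$ that are nondecreasing in each coordinate, and $\M_V=\{F\in\M:\|F\|_\infty\le V\}$. The norm $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. For bounded measurable $w$, let $P_w$ be the $L_2$ projection of $w$ onto the closure of $\M$. To define it at every point, take $P_w(x)$ to be the upper limit, as $m\to\infty$, of its averages over the cubes $(1-1/m)x+[0,1/m]^p$. This version is monotone everywhere and jointly measurable in $(w,x)$, and it equals $w$ when $w$ is continuous and monotone.

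We use the following classical properties (Robertson et al., 1988; Lin \& Dunson, 2013). All proofs are in the Appendix.

\begin{lemma}\label{lem-proj}
For bounded $w$ and $w'$,
\[
\|P_w-P_{w'}\|_2\le\|w-w'\|_2,\qquad \|P_w-P_{w'}\|_\infty\le\|w-w'\|_\infty .
\]
Moreover, let $F_*\in\M$ and let $u$ be a bounded function with
\begin{equation}\label{eq-polar}
\langle u,F_*\rangle=0,\qquad \langle u,F\rangle\le0\quad\text{for all }F\in\M .
\end{equation}
Then for all $\tau>0$ and all bounded $e$,
\[
\|P_{F_*+\tau u+e}-F_*\|_2\le\|e\|_2,\qquad \|P_{F_*+\tau u+e}\|_\infty\le\|F_*\|_\infty+\|e\|_\infty .
\]
\end{lemma}

Call $W$ a \emph{Mat\'ern process of order $\nu$} if it is a centred stationary Gaussian process on $\R^p$ with continuous paths, whose spectral density lies between two positive multiples of $(1+|\lambda|^2)^{-s}$, where $s=\nu+p/2$. Let $J$ be the largest integer such that
\[
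2^{Jp}\le n/\log n\quad(p\le2),\qquad 2^{Jp}\le n\quad(p\ge3).
\]
The next theorem is the main new estimate.

\begin{theorem}\label{th-mass}
Let $W$ be a Mat\'ern process of order $\nu>1$ and let $V>0$. There is a constant $C$ such that, for all large $n$, all $F_0\in\M_V$ and all $\tau\in[2^{J\nu},2^{J\nu+1}]$,
\[
\pr\big(\|P_{\tau W}-F_0\|_2\le C\epsilon_n,\ \|P_{\tau W}\|_\infty\le C\big)\ge e^{-Cn\epsilon_n^2}.
\]
\end{theorem}

Lin \& Dunson bound prior mass by requiring the path to be uniformly close to one pre-image of $F_0$. That is far too costly at the amplitudes of Theorem \ref{th-mass}. We use instead the fact that the bounds of Lemma \ref{lem-proj} do not depend on $\tau$. We approximate $F_0$ by a monotone step function $F_*$ on an adaptive partition, and require a bounded number of linear functionals of $W$ per cell to be small. A smooth drift, of bounded Cameron--Martin norm per cell, then turns the rest of the path into a function $u$ satisfying \eqref{eq-polar}. Thus a large amplitude makes steep transitions probable, and the projection removes the large oscillations that come with it.

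\begin{remark}
That a projected continuous prior charges the low-dimensional faces of a convex set has been used for sparsity by Xu \& Duan (2023). Our partition is of the type used for entropy bounds by Birman \& Solomjak (1967) and Gao \& Wellner (2007). The monotone choice of $F_*$ and the construction of the drift are the additional ingredients.
\end{remark}

\section{Posterior contraction under projective Gaussian process priors}

\subsection{Model and notation}

We observe independent pairs $(x_i,y_i)$ with
\[
x_i\sim G_i,\qquad y_i\mid x_i\sim N\{F(x_i),\sigma^2\}\qquad(i=1,\ldots,n).
\]
The $G_i$ may be point masses, so fixed and random designs are both included. Let $G=n^{-1}\sum_iG_i$ and let $\|\cdot\|_G$ be the $L_2(G)$ norm. We assume that, for a constant $B$,
\begin{equation}\label{eq-design}
G(Q)\le B/n\quad\text{for every closed axis-parallel cube $Q$ of side }n^{-1/p}.
\end{equation}
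This holds for a random design with bounded density and for a regular lattice.

Write $\eta=(F,\sigma)$, with true value $\eta_0=(F_0,\sigma_0)$ and expectation $E_0$. The prior is $\Pi=\Pi_F\times\Pi_\sigma$. Here $\Pi_\sigma$ is supported on a compact interval $I\subset(0,\infty)$ containing $\sigma_0$, and has a density bounded away from zero on $I$. Put
\[
d(\eta,\eta_0)=\big\|\min(|F-F_0|,1)\big\|_G+|\sigma-\sigma_0| .
\]
For $\sigma\in I$ this is equivalent to the Hellinger distance used by Lin \& Dunson, whose square is
\[
1-\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\int\exp\Big\{-\frac{(F-F_0)^2}{4(\sigma^2+\sigma_0^2)}\Big\}dG .
\]
We say that the posterior \emph{contracts at rate $\delta_n$ over} a class if there is $M$ such that, for all large $n$,
\[
E_0\,\Pi\{d(\eta,\eta_0)>M\delta_n\mid (x_1,y_1),\ldots,(x_n,y_n)\}\le n^{-2}
\]
for all $F_0$ in the class and all $\sigma_0\in I$. For each such truth the posterior probability then tends to zero almost surely.

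\subsection{A heavy-tailed amplitude}

\begin{theorem}\label{th-main}
Let $W$ be a Mat\'ern process of order $\nu>1$. Let $\tau>0$ be independent of $W$, with $\pr(t\le\tau\le2t)\ge t^{-a}$ for some $a$ and all large $t$. Let $\Pi_F$ be the law of $P_{\tau W}$. Then, for every $p\ge1$ and $V>0$, the posterior contracts over $\M_V$ at the rate $\epsilon_n$ in \eqref{eq-rate}.
\end{theorem}

The prior depends on neither $n$, $V$ nor the design. The condition on $\tau$ holds for a half-Cauchy prior on $\tau$ and for a gamma prior on $\tau^{-2}$.

\begin{remark}
On $\M_V$ the first term of $d$ is equivalent to $\|F-F_0\|_G$. Hence the minimax lower bounds quoted in the Introduction, for uniform and lattice designs, apply to $d$, and the rate cannot be improved when $p\ge3$. We do not know whether this prior needs the logarithmic factors when $p\le2$. If posterior draws are clipped to a fixed interval containing the range of $F_0$, the rate $\epsilon_n$ holds in $L_2(G)$ itself.
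\end{remark}

\subsection{Adaptation to smoothness}

For each integer $\nu\ge2$ let $W^\nu$ be a Mat\'ern process of order $\nu$, and fix $c_\nu>0$ such that
\begin{equation}\label{eq-cnu}
\pr\big(c_\nu\|W^\nu\|_\infty<k^{-\nu/p}\big)\ge e^{-k}\qquad(k\ge1).
\end{equation}
Any small enough $c_\nu$ will do, because $-\log\pr(\|W^\nu\|_\infty<t)=O(t^{-p/\nu})$ as $t\to0$ (van der Vaart \& van Zanten, 2011, Lemma 3). Draw integers $\nu\ge2$ and $k\ge1$ with probability proportional to
\[
2^{-\nu}k^{-2}\exp\{-\min(k,n\epsilon_n^2)\}.
\]
With an independent $Z\sim N(0,1)$, set
\begin{equation}\label{eq-mother}
w=Z+\tau_{\nu k}W^\nu,\qquad \tau_{\nu k}=c_\nu k^{\nu/p}(k/n)^{1/2}.
\end{equation}
This hyperprior depends on $n$, but not on the truth or its smoothness.

\begin{theorem}\label{th-adapt}
Let $\Pi_F$ be the law of $P_w$ under \eqref{eq-mother}. For all $p\ge1$, $V>0$ and $\alpha>0$, the posterior contracts
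\begin{itemize}
\item[(1)] at rate $\epsilon_n$ over $\M_V$;
\item[(2)] at rate $n^{-\alpha/(2\alpha+p)}$ over $\{P_{w_0}:\|w_0\|_{C^\alpha(\X)}\le V\}$, a class which contains all monotone functions of $C^\alpha$ norm at most $V$;
\item[(3)] at rate $(\log n/n)^{1/2}$ over the constant functions in $\M_V$.
\end{itemize}
When $p=1$, parts \textup{(2)} and \textup{(3)} hold for every design, without \eqref{eq-design}.
\end{theorem}

Part (2) removes the logarithm from both parts of Corollary 3.4 of Lin \& Dunson, and for $\alpha<1$ part (1) improves the power of $n$. Part (3) compares with their rate $n^{-1/2}(\log n)^2$ for the projected posterior at a flat curve. Without the constraint, adaptation through a random amplitude is known (Szab\'o et al., 2013), as is adaptation free of logarithms (Gao \& Zhou, 2016). What is new here is that such rates hold together with part (1).

\subsection{The rescaled squared exponential prior}

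Let $p=1$. Let $U$ be the centred Gaussian process with covariance $e^{-(t-t')^2}$, and let $U^A(t)=U(At)$ for an independent gamma variable $A$. The law of $P_{U^A}$ is the prior for which \eqref{eq-LD} was stated. For $0\le\alpha<1$ put
\[
\M_V^\alpha=\{F\in\M_V:|F(x)-F(x')|\le2V|x-x'|^\alpha\text{ for }x\ne x'\},\qquad \rho=\frac{1+\alpha}{4+2\alpha}.
\]
In particular $\M_V^0=\M_V$.

\begin{theorem}\label{th-se}
Let $\Pi_F$ be the law of $P_{U^A}$, let the $x_i$ be uniform on $[0,1]$, and let $V>0$ and $0\le\alpha<1$.
\begin{itemize}
\item[(1)] If $0<\rho'<\rho$, the posterior contracts at rate $n^{-\rho'}$ over $\M_V^\alpha$.
\item[(2)] If $\rho'>\rho$, there is a sequence of truths $F_{0n}\in\M_V^\alpha$ along which the expected posterior probability of $\{d(\eta,\eta_0)\le n^{-\rho'}\}$ tends to zero.
\end{itemize}
\end{theorem}

Since $\alpha/(2\alpha+1)<\rho<1/3$, this prior is polynomially faster than \eqref{eq-LD} on these classes, and in the worst case polynomially slower than the prior of Theorem \ref{th-main}.

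\appendix
\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, on $\sigma_0$, or on the member $F_0$ of the class considered. We use two standard Gaussian inequalities.

First, let $W$ be a centred continuous stationary Gaussian process with spectral density $f_W>0$. If $g\in L_2(\R^p)$ is continuous and $\mathcal C$ is a symmetric Borel subset of $C(\X)$, then
\begin{equation}\label{eq-shift}
\pr(W-g\in\mathcal C)\ge\exp\Big(-C_p\int|\hat g|^2/f_W\Big)\pr(W\in\mathcal C).
\end{equation}
This is the Cameron--Martin bound, with the reproducing kernel norm described in van der Vaart \& van Zanten (2009, Lemma 4.1). For a Mat\'ern process the integral is at most a multiple of the squared Sobolev norm $\|g\|_{H^s}^2$.

Second, countably many centred jointly Gaussian variables satisfy $\pr(|Z_k|\le a_k\text{ for all }k)\ge\prod_k\pr(|Z_k|\le a_k)$ (\v Sid\'ak, 1967).

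\subsection*{Lemma \ref{lem-proj}}

\begin{proof}
The projection is characterized by $\langle w-P_w,F-P_w\rangle\le0$ for all $F$ in the closed cone, and this gives the $L_2$ bound. Suppose $w\le w'$ and put $g=(P_w-P_{w'})_+$. Take $F=\min(P_w,P_{w'})$ in the inequality for $w$, take $F=\max(P_w,P_{w'})$ in that for $w'$, and add. The result is $\|g\|_2^2\le\langle w-w',g\rangle\le0$. So the projection preserves order. It also commutes with adding constants. The uniform bound follows almost everywhere, and then everywhere for our version.

Under \eqref{eq-polar} the characterization gives $P_{F_*+\tau u}=F_*$ almost everywhere. The last two bounds follow from the first two.
\end{proof}

\subsection*{Theorem \ref{th-mass}}

We first prove two lemmas. Let $\mathcal D_j$ be the partition of $\X$ into dyadic cubes of side $2^{-j}$, called cubes of level $j$. Their sides are left-closed and right-open, except at $1$. Put $\gamma=\min(p,3)/2$ and
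\[
N_j=\min\{2^{jp},\,2^{j(p-1)+\gamma(J-j)}\}\qquad(0\le j\le J).
\]
Then $N_0=1$, $N_J=2^{J(p-1)}$ and $N_{j-1}\le2N_j$. Define
\[
E_J=\sum_{j=0}^JN_j2^{-jp-2\gamma(J-j)},\qquad K_J=\sum_{j=0}^JN_j(J-j+1)+\Big(\sum_{j=0}^JN_j^{1/2}\Big)^2 .
\]
For $p=1$ the $N_j$ are at most $2^{J/3}$ and decrease geometrically on both sides of $j=J/3$. For $p=2$ we have $N_j\le2^J$. For $p\ge3$ we have $N_j\le2^{J(p-1)-(p-5/2)(J-j)}$. Summation gives the following upper bounds, up to constants:
\[
\begin{array}{c|ccc}
 &p=1&p=2&p\ge3\\ \hline
E_J&2^{-2J/3}&J2^{-J}&2^{-J}\\
K_J&J2^{J/3}&J^22^J&2^{J(p-1)}
\end{array}
\]
By the choice of $J$,
\begin{equation}\label{eq-EK}
2^{-J}\le E_J\le C\epsilon_n^2,\qquad K_J\le Cn\epsilon_n^2 .
\end{equation}

Fix $F_0\in\M_V$ and let $t_j=2V2^{-\gamma(J-j)}$. Write $Q^-$ and $Q^+$ for the lowest and highest corners of the closure of a cube $Q$. Starting from $\X$, \emph{split} a cube $Q$ of level $j$ into its $2^p$ children if $F_0(Q^+)-F_0(Q^-)>t_j$, and repeat with the children. Otherwise stop and call $Q$ a \emph{leaf}. No cube of level $J$ is split, since $t_J=2V$.

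\begin{lemma}\label{lem-step}
At most $pN_j$ cubes of level $j$ are split. There is $F_*\in\M_V$, constant on each leaf, with $\|F_*-F_0\|_2^2\le CE_J$.
\end{lemma}

\begin{proof}
The cubes of level $j$ form at most $p2^{j(p-1)}$ chains in the direction $(1,\ldots,1)$. Along a chain the differences $F_0(Q^+)-F_0(Q^-)$ are nonnegative and sum to at most $2V$. So each chain has at most $2^{\gamma(J-j)}$ split cubes, which proves the first claim. It follows that there are at most $CN_j$ leaves of level $j$.

For leaves, write $Q\to Q'$ if $x\le x'$ coordinatewise for some $x\in Q$ and $x'\in Q'$. Let $\preceq$ be the transitive closure of this reflexive relation. On a leaf $Q'$ define
\[
F_*=\max\{F_0(Q^+):Q\preceq Q'\}.
\]
Then $F_*\in\M_V$ and $F_*\ge F_0$.

Consider a chain of leaves $Q\to\cdots\to Q'$, and let $S$ be a member of smallest level, say $j$. The map sending a point to the index vector of its cube in $\mathcal D_j$ preserves order and is constant on each member of the chain. It is therefore nondecreasing along the chain. Hence $Q^+\le S^+$, and $S^-\le x$ for all $x\in Q'$. As $S$ is a leaf,
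\[
F_0(Q^+)\le F_0(S^+)\le F_0(S^-)+t_j\le F_0(x)+t_j\qquad(x\in Q').
\]
Since $t_j$ increases with $j$, we obtain $0\le F_*-F_0\le t_l$ on every leaf of level $l$. Squaring and integrating proves the second claim.
\end{proof}

The next lemma expands a continuous function into local terms whose primitives vanish to second order on the dyadic grid. Write $I_ig(x)$ for the integral of $g$ in its $i$th coordinate from $0$ to $x_i$.

\begin{lemma}\label{lem-exp}
There are linear operators $\mathbf T_0$ and $D_{ji}$ on $C(\X)$, for $j\ge0$ and $1\le i\le p$, and seminorms $q_*$ and $q_Q$, for $Q$ dyadic, with the following properties.
\begin{itemize}
\item[(1)] $v=\mathbf T_0v+\sum_{j\ge0}\sum_iD_{ji}v$ uniformly, and $\|\mathbf T_0v\|_\infty\le Cq_*(v)$.
\item[(2)] If $x\in Q\in\mathcal D_j$, then
\[
|D_{ji}v(x)|\le Cq_Q(v),\qquad |I_iD_{ji}v(x)|\le C2^jq_Q(v)\dist(x_i,2^{-j}\Z)^2 .
\]
\item[(3)] Each seminorm is the maximum absolute value of at most $C$ bounded linear functionals. Evaluated at $W$, these have standard deviation at most $C$ for $q_*$, and at most $C2^{-j\nu}$ for $q_Q$ with $Q\in\mathcal D_j$.
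\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $r\ge\nu$, so that $r\ge2$. We use a standard finite element interpolant. For $g\in C[0,1]$, let $T_jg$ be, on each closed dyadic interval of level $j$, the polynomial of degree at most $r$ with the same endpoint values and the same moments of orders $0,\ldots,r-2$ as $g$. It exists and is unique, because $t(1-t)\pi(t)$ is orthogonal on $[0,1]$ to the polynomial $\pi$ only if $\pi=0$. The function $(T_{j+1}-T_j)g$ is continuous, vanishes on $2^{-j}\Z$, and integrates to zero over each interval of level $j$. Put
\[
\mathbf T_j=T_j^{\otimes p},\qquad D_{ji}=T_{j+1}^{\otimes(i-1)}\otimes(T_{j+1}-T_j)\otimes T_j^{\otimes(p-i)},
\]
so that $\mathbf T_{j+1}-\mathbf T_j=\sum_iD_{ji}$. The $\mathbf T_j$ are local, are uniformly bounded and reproduce constants. Hence $\mathbf T_jv\to v$ uniformly. Taking $q_*(v)$ to be the largest absolute coefficient of the polynomial $\mathbf T_0v$ gives (1).

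Map the closure of $Q\in\mathcal D_j$ affinely onto $\X$. On this cube $D_{ji}$ becomes the fixed operator $D_{0i}$, whose range is a finite-dimensional space of Lipschitz functions. Fix a basis of each such range, and let $q_Q(v)$ be the largest absolute coordinate of the rescaled $D_{ji}v$, over all $i$. On $Q$ the function $D_{ji}v$ is then bounded by $Cq_Q(v)$ and has Lipschitz constant at most $C2^jq_Q(v)$. Both $D_{ji}v$ and $I_iD_{ji}v$ vanish when $x_i\in2^{-j}\Z$. Integrating from the nearer face gives (2).

Each coordinate functional $\ell$ is a signed measure on the closure of $Q$, of total variation at most $C$, which annihilates polynomials of degree at most $r$. By Taylor's theorem $|\hat\ell(\lambda)|\le C\min\{1,(2^{-j}|\lambda|)^{r+1}\}$. Thus
\[
\operatorname{var}\ell(W)\le C\int\min\{1,(2^{-j}|\lambda|)^{2r+2}\}|\lambda|^{-2\nu-p}d\lambda\le C2^{-2j\nu}.
\]
The bound for $q_*$ is immediate.
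\end{proof}

\begin{proof}[Proof of Theorem \ref{th-mass}]
Say that two cubes touch if their closures meet. Call a dyadic cube \emph{active} if it touches a split cube of the same level. There are at most $CN_j$ active cubes of level $j<J$, and none of level $J$ or more. The parent of an active cube is active. Hence the maximal inactive cubes form a partition $\mathcal R$ of $\X$, with at most $CN_l$ members of level $l\le J$, and the inactive cubes are exactly their dyadic subcubes. If $R\in\mathcal R$ has level $l$, then no cube of level $l$ touching $R$ is split. Each such cube lies in a leaf, so $F_*$ is constant on it.

\emph{Step 1: a symmetric event.} Put $\theta=(1+\nu)/2$, so that $1<\theta<\nu$. Let $\mathcal C$ be the set of $v\in C(\X)$ such that $q_*(v)\le2^{-J\nu-2J}$ and, for every $j$ and every $Q\in\mathcal D_j$,
\[
q_Q(v)\le\begin{cases}
2^{-J\nu-2(J-j)}&\text{if $Q$ is active},\\
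2^{-l\nu-\theta(j-l)}&\text{if $Q\subset R\in\mathcal R\cap\mathcal D_l$}.
\end{cases}
\]
Let $\psi(t)=-\log\pr(|Z|\le t)$ for standard normal $Z$. Then $\psi(t)\le C\{1+\log_+(1/t)\}$, and $\psi(t)\le Ce^{-t^2/2}$ for $t\ge1$. By \v Sid\'ak's inequality and Lemma \ref{lem-exp}(3),
\begin{align}
-\log\pr(W\in\mathcal C)&\le CJ+C\sum_{j<J}N_j\,\psi\big(c2^{-(\nu+2)(J-j)}\big)\notag\\
&\quad+C\sum_{l\le J}N_l\sum_{m\ge0}2^{mp}\psi\big(c2^{(\nu-\theta)m}\big)\le CK_J .\label{eq-small}
\end{align}

For $v\in\mathcal C$ write $v=v_0+\sum_{R\in\mathcal R}\sum_iv_{Ri}$, where, with $l$ the level of $R$,
\[
v_0=\mathbf T_0v+\sum_{j<J}\ \sum_{Q\in\mathcal D_j\text{ active}}\ \sum_i1_QD_{ji}v,\qquad v_{Ri}=1_R\sum_{j\ge l}D_{ji}v .
\]
The last series converges uniformly. Since $\tau\le2^{J\nu+1}$ and $N_j2^{-jp}\le2^{-J+5(J-j)/2}$,
\begin{equation}\label{eq-v0}
\tau\|v_0\|_\infty\le C,\qquad \tau\|v_0\|_2\le C\sum_{j<J}(N_j2^{-jp})^{1/2}2^{-2(J-j)}\le C2^{-J/2}.
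\end{equation}

\emph{Step 2: the drift.} Let $R\in\mathcal R$ have level $l$. For $j\ge l$ the function $I_iD_{ji}v$ vanishes when $x_i\in2^{-l}\Z$, so $I_iv_{Ri}=1_R\sum_{j\ge l}I_iD_{ji}v$. Also
\[
\dist(x_i,2^{-j}\Z)\le\dist(x_i,2^{-l}\Z)\le2^{-l}|\sin(\pi2^lx_i)|.
\]
The series $\sum_{j\ge l}2^{(1-\theta)(j-l)}$ converges. Lemma \ref{lem-exp}(2) therefore gives a constant $C_1$, the same for all $v\in\mathcal C$, with
\begin{equation}\label{eq-dom}
|I_iv_{Ri}(x)|\le C_12^{-l(\nu+1)}\sin^2(\pi2^lx_i)\,1_R(x).
\end{equation}
Fix a smooth $\chi\ge0$, equal to one on $[0,1]^p$ and with compact support in $(-1,2)^p$. Define on $\R^p$
\[
b_{Ri}(x)=C_12^{-l(\nu+1)}\frac{\partial}{\partial x_i}\Big[\chi\{2^l(x-R^-)\}\sin^2(\pi2^lx_i)\Big],\qquad b=\sum_{R\in\mathcal R}\sum_ib_{Ri}.
\]
The function $b$ does not depend on $v$.

Put $u_{Ri}=v_{Ri}+b_{Ri}$ on $\X$. By \eqref{eq-dom}, $I_iu_{Ri}$ is nonnegative and vanishes when $x_i\in2^{-l}\Z$, in particular at $0$ and $1$. For $F\in\M$, integration by parts along each line parallel to the $i$th axis gives
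\[
\int_0^1u_{Ri}F\,dx_i=-\int_0^1I_iu_{Ri}\,dF\le0 .
\]
Further, $u_{Ri}$ integrates to zero over every cube of level $l$, and it vanishes outside those that touch $R$. As $F_*$ is constant on each of the latter, $\langle u_{Ri},F_*\rangle=0$. Hence $u=\sum_{R,i}u_{Ri}=b+v-v_0$ satisfies \eqref{eq-polar}.

Let $b^{(l)}$ be the part of $b$ coming from cubes of level $l$. Its terms have supports of bounded overlap, so for each fixed integer $m\ge0$,
\[
\|b^{(l)}\|_{H^m}^2\le CN_l2^{-lp-2l\nu+2lm}=CN_l2^{2l(m-s)}.
\]
By interpolation the same holds for $m=s$. The triangle inequality gives
\begin{equation}\label{eq-b}
\|b\|_{H^s}^2\le C\Big(\sum_{l\le J}N_l^{1/2}\Big)^2\le CK_J .
\end{equation}

\emph{Step 3: the signal.} Extend $F_0$ by zero to a function $f$ on $\R^p$. Its variation along any axis-parallel line is at most $4V$, so $\|f(\cdot+z)-f\|_1\le C|z|$. As $f$ is bounded, $\|f(\cdot+z)-f\|_2^2\le C|z|$.

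Let $h=f*\zeta_J$, where $\zeta_J=2^{Jp}\zeta(2^J\cdot)$ and $\zeta$ is a smooth compactly supported probability density. Then $\|h\|_\infty\le V$ and $\|h-f\|_2\le C2^{-J/2}$. For a nonzero multi-index $\beta$,
\[
\partial^\beta h=\int\{f(\cdot-z)-f\}\,\partial^\beta\zeta_J(z)\,dz .
\]
So $\|h\|_{H^m}\le C2^{J(m-1/2)}$ for each fixed integer $m\ge1$, and by interpolation for $m=s$. Since $\tau\ge2^{J\nu}$,
\begin{equation}\label{eq-h}
\|h/\tau\|_{H^s}^2\le C2^{J(p-1)}\le CK_J .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq-shift}, \eqref{eq-small}, \eqref{eq-b} and \eqref{eq-h}, the event that $v=W-h/\tau-b$ lies in $\mathcal C$ has probability at least $e^{-CK_J}$. On this event
\[
\tau W=F_*+\tau u+e,\qquad e=h-F_*+\tau v_0 .
\]
Lemma \ref{lem-step}, \eqref{eq-v0} and Step 3 give $\|e\|_\infty\le C$ and $\|e\|_2^2\le CE_J$. The theorem follows from Lemmas \ref{lem-proj} and \ref{lem-step} and \eqref{eq-EK}.
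\end{proof}

\subsection*{Theorem \ref{th-main}}

We need a version of the theorem of Ghosal et al.\ (2000) that allows regression functions with no common bound. The prior may depend on $n$.

\begin{lemma}\label{lem-contract}
Let $(\log n/n)^{1/2}\le\delta_n\le\bar\delta_n\to0$. Suppose the following hold for large $n$, uniformly over $F_0$ in a subset of $\M_V$.
\begin{itemize}
\item[(a)] For some $C_0$, $\Pi_F(\|F-F_0\|_G\le C_0\delta_n,\ \|F\|_\infty\le C_0)\ge e^{-C_0n\delta_n^2}$.
\item[(b)] For each $L\ge1$ there are a constant $C_L$ and sets $\mathcal F_n$ with $\Pi_F(\mathcal F_n^c)\le e^{-Ln\delta_n^2}$, such that $\{\arctan F:F\in\mathcal F_n\}$ is covered by $\exp(C_Ln\bar\delta_n^2)$ balls of $\|\cdot\|_G$-radius $C_L\bar\delta_n$.
\end{itemize}
Then the posterior contracts at rate $\bar\delta_n$ over that subset. Under \textup{(a)} alone there is $C_2$ such that, for large $n$ and every measurable set $\mathcal A$,
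\begin{equation}\label{eq-remain}
E_0\Pi(\mathcal A\mid\text{data})\le e^{-3n\delta_n^2}+e^{C_2n\delta_n^2}\Pi(\mathcal A).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda(\eta)$ be the likelihood ratio of $\eta$ to $\eta_0$, and put $\Delta=F-F_0$. Let $\mathcal K$ be the event in (a) intersected with $\{|\sigma-\sigma_0|\le1/n\}$, so that $\Pi(\mathcal K)\ge e^{-Cn\delta_n^2}$. On $\mathcal K$ the function $\Delta$ is uniformly bounded, and
\begin{align*}
E_0\Lambda(\eta)^{-1}&=\prod_i\int\frac{\sigma^2}{\sigma_0(2\sigma^2-\sigma_0^2)^{1/2}}\exp\Big(\frac{\Delta^2}{2\sigma^2-\sigma_0^2}\Big)dG_i\\
&\le\exp(C+Cn\|\Delta\|_G^2)\le e^{Cn\delta_n^2}.
\end{align*}
By Jensen's inequality $E_0\{\int\Lambda\,d\Pi(\cdot\mid\mathcal K)\}^{-1}\le e^{Cn\delta_n^2}$. Markov's inequality gives $C_2$ such that $\int\Lambda\,d\Pi\ge e^{-C_2n\delta_n^2}$ outside an event of probability $e^{-3n\delta_n^2}$. With Fubini's theorem this proves \eqref{eq-remain}.

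Take $L=C_2+3$ in (b). With $\Phi$ the standard normal distribution function, define
\[
S(x,y)=\big(1\{y\le F_0(x)\}-\tfrac12,\ 1\{y\le F_0(x)+1\}-\Phi(1/\sigma_0)\big).
\]
Its conditional mean given $x$ under $\eta$ is
\[
m_\eta=\big(\Phi(-\Delta/\sigma)-\tfrac12,\ \Phi\{(1-\Delta)/\sigma\}-\Phi(1/\sigma_0)\big).
\]
The first coordinate has absolute value at least $c\min(|\Delta|,1)$. The second is within $C\min(|\Delta|,1)$ of $\Phi(1/\sigma)-\Phi(1/\sigma_0)$. Thus $\|m_\eta\|_G\ge c\,d(\eta,\eta_0)$.

Since $|F_0|\le V$ and the normal density decays rapidly, $m_\eta(x)$ is a Lipschitz function of $(\arctan F(x),\sigma)$, uniformly in $x$. Let $\mathcal A_M=\{\eta:F\in\mathcal F_n,\ d(\eta,\eta_0)>M\bar\delta_n\}$. By (b), the set $\{m_\eta:\eta\in\mathcal A_M\}$ is covered by $\exp(Cn\bar\delta_n^2)$ balls of radius $C\bar\delta_n$ centred at its own elements, with $C$ free of $M$. For large $M$ the radius is at most $\|m\|_G/2$ for each centre $m$.

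For a centre $m$, consider $\sum_im(x_i)\cdot S(x_i,y_i)$. Its mean is zero under $\eta_0$, and is at least $n\|m\|_G^2/2$ under any $\eta$ with $m_\eta$ in the ball. The summands are bounded by $2$, and their variances sum to at most $2n\|m\|_G^2$. By Bernstein's inequality, the test that rejects when the sum exceeds $n\|m\|_G^2/4$ has both error probabilities at most $\exp(-cM^2n\bar\delta_n^2)$. Using the maximum of these tests and the lower bound on $\int\Lambda\,d\Pi$, we get
\begin{align*}
E_0\Pi\{d(\eta,\eta_0)>M\bar\delta_n\mid\text{data}\}&\le e^{-3n\delta_n^2}+e^{(C-cM^2)n\bar\delta_n^2}\\
&\quad+e^{C_2n\delta_n^2}\big(e^{-Ln\delta_n^2}+e^{-cM^2n\bar\delta_n^2}\big).
\end{align*}
For large $M$ this is at most $4e^{-3n\delta_n^2}\le4n^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
We first compare norms. Cover $\X$ by $m^p$ closed cubes of side $1/m$, where $m=\lceil n^{1/p}\rceil$. Let $F,F'\in\M_{V'}$ for a fixed $V'$, and let $o_Q$ be the sum of their oscillations on $Q$. The diagonal chains of Lemma \ref{lem-step} give $\sum_Qo_Q^2\le4V'\sum_Qo_Q\le Cm^{p-1}$. By \eqref{eq-design},
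\begin{equation}\label{eq-norms}
\|F-F'\|_G^2\le\frac{2B}n\sum_Q\Big\{m^p\int_Q(F-F')^2+o_Q^2\Big\}\le C\big(\|F-F'\|_2^2+n^{-1/p}\big).
\end{equation}
Note that $n^{-1/p}\le\epsilon_n^2$ for large $n$.

Apply Lemma \ref{lem-contract} with $\delta_n=\bar\delta_n=\epsilon_n$. The amplitude lies in $[2^{J\nu},2^{J\nu+1}]$ with probability at least $n^{-C}$. So (a) follows from Theorem \ref{th-mass} and \eqref{eq-norms}.

For (b) take $\mathcal F_n=\M$, and observe that $\arctan F\in\M_{\pi/2}$. The $L_2$ metric entropy of $\M_{\pi/2}$ at a small radius $\epsilon$ is at most a multiple of
\[
\epsilon^{-1}\quad(p=1),\qquad\epsilon^{-2}\log^2(1/\epsilon)\quad(p=2),\qquad\epsilon^{-2(p-1)}\quad(p\ge3);
\]
see van der Vaart \& Wellner (1996, Theorem 2.7.5) and Gao \& Wellner (2007, Theorem 1.1). At $\epsilon=\epsilon_n$ this is $O(n\epsilon_n^2)$. After doubling the radius the centres can be taken in $\M_{\pi/2}$, and \eqref{eq-norms} gives (b).
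\end{proof}

\subsection*{Theorem \ref{th-adapt}}

\begin{proof}
Apply Lemma \ref{lem-contract} with $\delta_n=\bar\delta_n$ equal to the asserted rate. The weights of $(\nu,k)$ have a sum between $1/(4e)$ and $1$.

We begin with (b). Put $K=2Ln\delta_n^2\ge2\log n$. If $K>n\epsilon_n^2$, then $\epsilon_n\le(2L)^{1/2}\delta_n$, and we take $\mathcal F_n=\M$ as above. For $p=1$ the cited entropy bound holds in $L_2(G)$ uniformly over probability measures $G$, so \eqref{eq-design} is not needed here.

If $K\le n\epsilon_n^2$, then $\pr(\nu>K\text{ or }k>K)\le C2^{-K}$. Fix $\nu,k\le K$ and put $t=2(K/n)^{1/2}$. By \eqref{eq-cnu},
\[
\pr(\|w\|_\infty<t\mid\nu,k)\ge\pr(|Z|\le n^{-1/2})\,e^{-k}\ge e^{-nt^2}.
\]
By Theorem 2.1 of van der Vaart \& van Zanten (2008), a centred Gaussian element of $C(\X)$ with this property lies, with probability at least $1-e^{-2nt^2}$, in a union of at most $e^{12nt^2}$ uniform balls of radius $3t$. By Lemma \ref{lem-proj} the same is true of $P_w$. The union over the at most $K^2$ pairs $(\nu,k)$ satisfies (b).

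It remains to check (a) in each case.

(1) Take $\nu=2$ and the least $k$ with $\tau_{2k}\ge2^{2J}$. Then $k\to\infty$ and $k\le n^C$. Since $\tau_{2k}/\tau_{2,k-1}\to1$, we have $\tau_{2k}\le2^{2J+1}$ for large $n$. This pair has probability at least $n^{-C}e^{-n\epsilon_n^2}$, and $\pr(|Z|\le\epsilon_n)\ge c\epsilon_n$. Now use Theorem \ref{th-mass} and \eqref{eq-norms}.

(2) Fix an integer $\nu\ge2$ with $\nu>\alpha$, and take $k=\lceil n^{p/(2\alpha+p)}\rceil=\lceil n\delta_n^2\rceil$. Extend $w_0$ to a function on $\R^p$ with fixed compact support and $C^\alpha$ norm at most $C$. Convolve it, at bandwidth $k^{-1/p}$, with a smooth compactly supported kernel of order greater than $\alpha$. The result $h$ satisfies $\|h-w_0\|_\infty\le Ck^{-\alpha/p}\le C\delta_n$. It also satisfies $\|h\|_{H^m}\le Ck^{(m-\alpha)/p}$ for each fixed integer $m>\alpha$, and hence for $m=s$. Therefore
\[
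\|h/\tau_{\nu k}\|_{H^s}^2\le Cnk^{-2\alpha/p}\le Ck .
\]
By \eqref{eq-shift} and \eqref{eq-cnu}, $\pr\{\|\tau_{\nu k}W^\nu-h\|_\infty<(k/n)^{1/2}\}\ge e^{-Ck}$. Multiplying by the probabilities of $(\nu,k)$ and of $|Z|\le\delta_n$ gives $\pr(\|w-w_0\|_\infty\le C\delta_n)\ge e^{-Cn\delta_n^2}$. Lemma \ref{lem-proj} gives (a) for every design.

(3) The event that $(\nu,k)=(2,1)$, $\|\tau_{21}W^2\|_\infty<n^{-1/2}$ and $|Z-F_0|\le n^{-1/2}$ has probability at least $cn^{-1/2}$. On it $\|P_w-F_0\|_\infty\le2n^{-1/2}$, which gives (a) for every design.
\end{proof}

\subsection*{Theorem \ref{th-se}}

\begin{proof}
Put $a=n^{1/(2+\alpha)}$ and $\delta_n=n^{-\rho}\log n$, so that $n\delta_n^2=a\log^2n$. We first verify condition (a) of Lemma \ref{lem-contract} over $\M_V^\alpha$.

Extend $F_0$ linearly to zero on $[-1,0]$ and $[1,2]$, and by zero elsewhere. The extension $f$ satisfies $\|f(\cdot+z)-f\|_1\le C|z|$ and $\|f(\cdot+z)-f\|_\infty\le C|z|^\alpha$. Hence $\|f(\cdot+z)-f\|_2^2\le C|z|^{1+\alpha}$. Let $h=f*\{a\zeta(a\,\cdot)\}$, where $\zeta$ is a real Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Then
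\[
\|h\|_\infty\le C,\qquad\|h-f\|_2\le Ca^{-(1+\alpha)/2}=Cn^{-\rho}.
\]
Given $A\in[a,2a]$, the spectral density of $U^A$ is at least $c/a$ on the support of $\hat h$, so the integral in \eqref{eq-shift} is at most $Ca$. For such $A$ also $\pr(\|U^A\|_\infty\le1/n\mid A)\ge\exp(-Ca\log^2n)$ (van der Vaart \& van Zanten, 2009, Lemma 4.6). Finally $\pr(a\le A\le2a)\ge e^{-Ca}$. Thus $\pr(\|U^A-h\|_\infty\le1/n)\ge e^{-Cn\delta_n^2}$, and Lemma \ref{lem-proj} gives (a).

(1) Choose $\rho''\in(\rho',\rho)$. Apply Theorem 3.1 of van der Vaart \& van Zanten (2009) with the smoothness $\beta$ for which $\beta/(2\beta+1)=\rho''$. For large $n$ it gives a set that contains $U^A$ with probability at least $1-\exp(-4n^{1-2\rho''})$ and is covered by $\exp(n^{1-2\rho'})$ uniform balls of radius $n^{-\rho'}$. Projecting this set gives (b) with $\bar\delta_n=n^{-\rho'}$.

(2) Following the method of Castillo (2008), we show that a ball around a suitable truth has very small prior mass and apply \eqref{eq-remain}. Choose $\kappa>0$ with $\rho(1+2\kappa)<\rho'$, and an integer $m$ with $m\kappa\ge2(1+2\kappa)$. Put
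\[
\omega=a^{-1-2\kappa},\qquad N=\lceil\omega^{-\alpha}\rceil,\qquad g(z)=\min(z_+,1)^m,\qquad c_0=\frac{\min(1,V)}{m+4},
\]
and
\[
F_{0n}(x)=c_0\omega^\alpha\sum_{i=0}^{N-1}g\{(x-i/N)/\omega\}.
\]
Since $N\omega\to0$, the intervals $[i/N,i/N+\omega]$ are disjoint for large $n$. We have $0\le F_{0n}\le2c_0$. Over a distance $t\le\omega$ the function increases by at most $c_0m\omega^{\alpha-1}t\le c_0mt^\alpha$. Over a distance $t\in(\omega,1]$ it increases by at most $c_0\omega^\alpha(Nt+2)\le4c_0t^\alpha$. Hence $F_{0n}\in\M_V^\alpha$.

For continuous $w$, the projection $P_w$ is the slope of the greatest convex minorant of $x\mapsto\int_0^xw$ (Groeneboom \& Jongbloed, 2010). The minorant is locally linear where it lies strictly below the primitive. At an interior contact point $x$, its left derivative is at least $w(x)$ and its right derivative is at most $w(x)$, so by convexity both equal $w(x)$. Consequently $P_w$ is continuous on $(0,1)$, and
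\begin{equation}\label{eq-contact}
P_w(x)=w(x)\quad\text{whenever $P_w$ is not constant near }x\in(0,1).
\end{equation}

Suppose that $w$ is smooth and $\|\min(|P_w-F_{0n}|,1)\|_2\le n^{-\rho'}$. For $z\in[0,1]$ put
\[
\widetilde F_i(z)=\frac{P_w(i/N+\omega z)}{c_0\omega^\alpha}-i,
\]
and define $\widetilde w_i$ from $w$ in the same way. As $c_0\omega^\alpha\le1$, some $i$ satisfies
\[
\int_0^1\min\{|\widetilde F_i(z)-z^m|,1\}^2dz\le\frac{n^{-2\rho'}}{c_0^2N\omega^{1+2\alpha}}\le c_0^{-2}n^{-2\rho'+2\rho(1+2\kappa)}\to0 .
\]
By monotonicity $\widetilde F_i(z)-z^m$ is then $o(1)$ on compact subsets of $(0,1)$, uniformly over such $w$.

For $k=0,\ldots,m$ let $z_k=(k+1)/(m+2)$, and let $z_k'$ be the first point at which $\widetilde F_i$ reaches $z_k^m$. Then $z_k'=z_k+o(1)$, and $\widetilde w_i(z_k')=z_k^m$ by \eqref{eq-contact}. The divided difference of $\widetilde w_i$ at $z_0',\ldots,z_m'$ is therefore $1+o(1)$. By the mean value theorem for divided differences, for large $n$,
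\begin{equation}\label{eq-deriv}
\|w^{(m)}\|_\infty\ge\tfrac12c_0\omega^{\alpha-m}.
\end{equation}

Let $a'=a^{1+\kappa}$. By the choice of $m$, we have $\omega^{\alpha-m}(a')^{-m}=a^{m\kappa-\alpha(1+2\kappa)}\ge a'$. The $m$th derivative of $U^A$ is $A^mU^{(m)}(A\,\cdot)$, and $U^{(m)}$ is a continuous stationary Gaussian process. So $w=U^A$ satisfies \eqref{eq-deriv} with probability at most
\[
\pr(A>a')+(a'+1)\pr\Big(\sup_{[0,1]}|U^{(m)}|\ge\tfrac12c_0a'\Big)\le e^{-ca'},
\]
by the tail bounds for a gamma variable and for a Gaussian supremum. By \eqref{eq-remain}, the expected posterior probability of $\{d(\eta,\eta_0)\le n^{-\rho'}\}$ is at most
\[
e^{-3n\delta_n^2}+\exp\big(C_2a\log^2n-ca^{1+\kappa}\big)\to0 .\qedhere
\]
\end{proof}

\section*{References}
\small

Agapiou, S. \& Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30. arXiv:2112.05679.

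Birman, M. \v S. \& Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sbornik} 2.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electron. J. Statist.} 2.

Chakraborty, M. \& Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. \emph{Electron. J. Statist.} 15, 3478--3503.

Chatterjee, S., Guntuboyina, A. \& Sen, B. (2018). On matrix estimation under monotonicity constraints. \emph{Bernoulli} 24.

Deng, H. \& Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. \emph{Ann. Statist.} 48.

Gao, C. \& Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.} 44.

Gao, F. \& Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. \emph{J. Mult. Anal.} 98. arXiv:math/0512641.

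Ghosal, S., Ghosh, J. K. \& van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28.

Groeneboom, P. \& Jongbloed, G. (2010). Generalized continuous isotonic regression. \emph{Statist. Probab. Lett.} 80.

Han, Q., Wang, T., Chatterjee, S. \& Samworth, R. J. (2019). Isotonic regression in general dimensions. \emph{Ann. Statist.} 47.

Kim, J. \& Mak, S. (2026). Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.

Lin, L. \& Dunson, D. B. (2013). Bayesian monotone regression using Gaussian process projection. arXiv:1306.4041. Published version: \emph{Biometrika} 101 (2014), 303--317.

Robertson, T., Wright, F. T. \& Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Am. Statist. Assoc.} 62.

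Szab\'o, B. T., van der Vaart, A. W. \& van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. \emph{Electron. J. Statist.} 7.

van der Vaart, A. W. \& van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \emph{Ann. Statist.} 36.

van der Vaart, A. W. \& van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Ann. Statist.} 37, 2655--2675.

van der Vaart, A. W. \& van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. \emph{J. Mach. Learn. Res.} 12.

van der Vaart, A. W. \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, K. \& Ghosal, S. (2023). Posterior contraction and testing for multivariate isotonic regression. \emph{Electron. J. Statist.} 17. arXiv:2211.12595.

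Xu, M. \& Duan, L. L. (2023). Bayesian inference with the $l_1$-ball prior: solving combinatorial problems with exact zeros. \emph{J. R. Statist. Soc. B} 85. arXiv:2006.01340.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. \emph{Ann. Statist.} 30.

\end{document}
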